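# NEARLY TIGHT EVALUATION BOUNDS FOR DETERMINISTIC SQP-TYPE METHODS IN CONVEX QUADRATIC INEQUALITY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SQP or interior point iteration sees the values and gradients of all problem functions, but only one weighted sum of their Hessians. We ask how many such evaluations a deterministic method needs to reach accuracy $\varepsilon$ when the objective and the $m$ constraints are convex quadratics, normalized on a known ball. In the worst case over all dimensions, the answer is $\min\{m^{2/7},\varepsilon^{-1/3}\}$ up to logarithmic factors. The lower bound holds for every choice of subproblem, multiplier estimate and acceptance rule, and already for detecting infeasibility. In the other direction, we give a trust region method that uses $O(m^{2/7}\log^6(2m)\log(2/\varepsilon))$ evaluations, compared with the classical interior point bound $O(\sqrt m\log(2m/\varepsilon))$. It needs no feasible point and no constraint qualification. Only evaluations are counted: its subproblems are convex, but more expensive than quadratic programs.

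AMS Mathematics Subject Classification: 90C55, 90C25, 90C60.

Key words and phrases: SQP, Inequality constraints, Trust region, Evaluation complexity, Lower bounds.

## 1. Introduction

We study the program

$$\begin{aligned}\min_{x\in X}\quad & f(x)\\ \text{s.t.}\quad & c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\end{aligned}\tag{1}$$

where $X$ is the Euclidean unit ball of $R^n$. We write $C=(c_1,\dots,c_m)^T$, $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. The constraint violation is $\phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}$.

Sequential quadratic programming (SQP) takes its steps from the subproblem

$$\min\ g(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad C(x)+A(x)^Td\le0,\tag{2}$$

in which $H$ is the Hessian of the Lagrangian or an approximation to it. Much work has gone into making this iteration reliable far from a solution. Burke and Han [2] and Zhang and Zhang [3] relaxed the constraints of (2) so that they are always consistent. Fletcher and Leyffer [4] replaced the penalty function by a filter. Wang and Pu [1] combined the two ideas. They find the least uniform relaxation of the linearized constraints in a trust region, minimize the model subject to it, and test the step with a nonmonotone filter. Their analysis concerns cluster points, and they judge efficiency by counting evaluations on test problems.

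This leaves open how small such counts can be made by any redesign of the subproblem or the acceptance test. All these methods learn about (1) through $f,C,g,A$ at chosen points and, at most, the Lagrangian Hessian for chosen multipliers. We call one such request an *evaluation*. If $f$ is quadratic and the constraints are linear, one evaluation reveals the whole problem. The first nontrivial case is that of convex quadratic constraints, where $m+1$ evaluations reveal it.

Let $\mathcal N(m,\varepsilon)$ be the number of evaluations that the best deterministic method needs in this case. The worst case is taken over all dimensions and all data bounded by one on $X$ (see Section 2). We prove that

$$\Big\lfloor\tfrac18\min\{m^{2/7},\varepsilon^{-1/3}\}\Big\rfloor\le\mathcal N(m,\varepsilon)\le O\Big(\min\Big\{m^{2/7}\log^6(2m)\log\tfrac2\varepsilon,\ \ \varepsilon^{-1/3}\log^4\tfrac{2m}\varepsilon\Big\}\Big).\tag{3}$$

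Thus, at high accuracy, every deterministic method of this kind needs a number of evaluations that grows like a power of $m$, even on strictly feasible convex problems. The correct power is $2/7$.

**Earlier upper bounds.** Interior point methods need $O(\sqrt m\log(2m/\varepsilon))$ Newton steps [5, 6], each of which costs at most two evaluations. To our knowledge, this was the best dimension-free bound with logarithmic dependence on $\varepsilon$. Accelerated gradient methods for minimax problems need $O(\varepsilon^{-1/2})$ evaluations [7]. Bounds of order $m^{1/3}$ on the number of linear solves are known for maximum flow, $\ell_\infty$ regression and maxima of least squares losses [8, 9, 10], but they are polynomial in the inverse accuracy.

The exponent $1/3$ of $\varepsilon$ appears in the work of Carmon, Jambulapati, Jin and Sidford [11, 12], where a query returns the value and gradient of a single function. Their method uses about $m\varepsilon^{-1/3}+\varepsilon^{-2}$ such queries. The second term counts sequential steps, so it does not give (3).

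**Earlier lower bounds.** The bounds in [13, 14] concern particular families of interior point methods on linear programs. The oracle bounds that we know use nonquadratic functions [15, 16], reveal one function per query [11, 17], or exclude Hessians [18]. They do not apply when all gradients and an arbitrary combination of the Hessians of quadratic functions are returned.

**Borrowed ideas.** We use the accelerated proximal point method [19], the minimization of a smoothed maximum in small balls [9, 11], and the outer structure of the method of centers [20]. Lemma 1 is the matrix form of the incoherent sketch of [21]. Lemma 2 is a relative of the corresponding lower bound [22], with an additional bound on each entry. The hard problems use a resisting oracle [23] and a chain with one link per constraint, as in [11].

The new ingredients are a subproblem in which the unknown curvatures are variables with a known mean, a recentering step that needs only $O(\log(2m))$ rounds, and a way to hide the chain from all Hessian requests without losing convexity.

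Section 2 gives the model and two lemmas. Section 3 describes the algorithm, and Section 4 proves the upper bounds. Section 5 constructs the test problems that give the lower bound.

## 2. Preliminaries

Throughout, $0<\varepsilon\le1$, logarithms are natural, and the constants in $O(\cdot)$ are absolute. The vector of ones is $e$. Vector inequalities and $u^\pm=\max\{\pm u,0\}$ are taken componentwise. We write $\langle Q,D\rangle=\operatorname{tr}(QD)$ and $\|x\|_B^2=x^TBx$.

**Assumptions:**

A1. The functions $f,c_1,\dots,c_m$ are convex polynomials of degree at most two on $R^n$.

A2. $|f|\le1$ and $|c_i|\le1$ on $X$ for all $i\in I$.

**Remark.** A2 is a normalization. It can be arranged whenever the variables lie in a known ellipsoid on which a bound for the data is known. We do not assume that (1) is feasible.

Put $z^*=\min_X\phi$ and $f^*=\min\{f(x):x\in X,\ \phi(x)=z^*\}$. If (1) is feasible, then $z^*=0$ and $f^*$ is its optimal value.

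**Definition.**

(1) An *$\varepsilon$-solution* is a point $x\in X$ with $\phi(x)\le z^*+\varepsilon$ and $f(x)\le f^*+\varepsilon$.

(2) An *evaluation* at $(x,\lambda)\in R^n\times R^{m+1}$ returns
$$f(x),\quad C(x),\quad g(x),\quad A(x),\quad \lambda_0\nabla^2f+\sum_{i\in I}\lambda_i\nabla^2c_i .$$

(3) A *deterministic method* is any rule which, from $n,m,\varepsilon$ and the previous answers, either chooses the next evaluation or stops and returns a point.

(4) $\mathcal N(m,\varepsilon)$ is the least $k$ such that some deterministic method returns an $\varepsilon$-solution within $k$ evaluations, for every $n$ and every problem satisfying A1 and A2.

The following two lemmas describe what a few weighted sums do and do not reveal about their terms.

**Lemma 1.** Let $Q_1,\dots,Q_N\succeq0$ with $N\ge2$. Let $S$ be a positive integer and $\omega=2\sqrt{(\log N)/S}$. From $S+1$ fixed nonnegative combinations of the $Q_i$ one can compute symmetric matrices $\hat Q_i$ such that
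$$-\omega\sum_lQ_l\preceq Q_i-\hat Q_i\preceq\omega\sum_lQ_l,\qquad i=1,\dots,N.$$

*Proof.* For signs $a_{si}\in\{-1,1\}$, $s=1,\dots,S$, put $\omega_{il}=S^{-1}\sum_sa_{si}a_{sl}$. If the signs are independent and uniform, Hoeffding's inequality gives $\Pr(|\omega_{il}|>\omega)\le2/N^2$ for $i\ne l$. There are fewer than $N^2/2$ pairs, so we can fix signs with $|\omega_{il}|\le\omega$ for all $i\neq l$.

The combinations $\sum_lQ_l$ and $\sum_l(1+a_{sl})Q_l$ determine
$$\hat Q_i=\frac1S\sum_sa_{si}\sum_la_{sl}Q_l=Q_i+\sum_{l\ne i}\omega_{il}Q_l .$$
The claim follows because every $Q_l$ is positive semidefinite. □

**Lemma 2.** Let $U$ be a finite set with $|U|\ge4K$, and let $V\subset R^U$ be a subspace of codimension at most $K$. Then there are $i\in U$ and $q\in V$ such that
$$q_i=1,\qquad \sum_{l\ne i}|q_l|\le2\sqrt K,\qquad |q_l|\le 8K/|U|\quad(l\ne i).$$

*Proof.* For $T\subset U$ with $|T|=4K$, let $\Pi$ be the orthogonal projector onto the vectors of $V$ supported in $T$. Its trace is at least $3K$ and its diagonal entries lie in $[0,1]$. Hence $\Pi_{ii}\ge1/2$ for at least half of the indices $i\in T$. Call such pairs $(i,T)$ good.

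For a good pair, divide the $i$th column of $\Pi$ by $\Pi_{ii}$. The resulting vector lies in $V$, is supported in $T$, and has $i$th entry one. The squares of its other entries sum to $1/\Pi_{ii}-1\le1$. So their absolute values are at most one and sum to at most $2\sqrt K$.

By double counting, some $i$ is good for at least half of the sets $T$ containing it. Let $q$ be the average of the corresponding vectors. An index $l\ne i$ belongs to a fraction $(4K-1)/(|U|-1)\le4K/|U|$ of the sets containing $i$. It therefore belongs to a fraction at most $8K/|U|$ of the good ones, which gives the last bound. □

These lemmas explain the exponent in (3). About $K$ evaluations determine each Hessian to within $m/\sqrt K$ times the mean Hessian. We shall see that undetected curvature of size $\Theta$ costs about $\Theta^{1/3}$ further evaluations. The balance $K^3=m/\sqrt K$ gives $K=m^{2/7}$.

## 3. Description of algorithm

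The algorithm solves a short sequence of rescaled inequality systems to low accuracy. We first describe the solver for one system.

Let $G_1,\dots,G_N$, $N\ge2$, be convex quadratics with Hessians $Q_i$. An evaluation of $G$ returns their values, their gradients and one combination of the $Q_i$. Suppose that we know a nonempty compact convex set $Z$, symmetric matrices $\hat Q_i$, a matrix $B\succ0$ and a number $\Theta\ge1$ with

$$-B\preceq Q_i-\hat Q_i\preceq B,\qquad \|x-x'\|_B^2\le\Theta\quad(x,x'\in Z).\tag{4}$$

Append the component $G_0\equiv0$, with $\hat Q_0=0$, and put
$$\eta=\frac1{4\log(N+1)},\qquad \sigma(u)=\eta\log\sum_{i=0}^N\exp(u_i/\eta),\qquad F(x)=\sigma(G(x)).$$
The function $\sigma$ is convex and increasing, $\eta\le1/4$, and

$$0\le\max_iG_i(x)\le F(x)\le\max_iG_i(x)+\tfrac14.\tag{5}$$

Given a center $y$, a radius $\Delta$ and $\beta>0$, let
$$Z(y,\Delta)=\{x\in Z:\|x-y\|_B\le\Delta\},\qquad W=4\Delta^2,\qquad P(x)=F(x)+\tfrac\beta2\|x-y\|_B^2 .$$
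At a point $x$ we use the multipliers $\pi=\nabla\sigma(G(x))$, which are positive and sum to one, and the Hessian $H=\sum_i\pi_iQ_i$. In place of (2) we solve the following problem in $(d,D,q)$:

$$\begin{aligned}SP(x):\quad\min\quad&\sigma\big(G(x)+G'(x)d+q\big)+\tfrac\beta2\|x+d-y\|_B^2\\ \text{s.t.}\quad&x+d\in Z(y,\Delta),\quad D\succeq dd^T,\quad\langle B,D\rangle\le W,\\ &q\ge0,\quad\pi^Tq=\tfrac12\langle H,D\rangle,\\ &|q_i-\tfrac12\langle\hat Q_i,D\rangle|\le W/2,\quad i=0,\dots,N.\end{aligned}\tag{6}$$

The variable $q_i$ stands for the unknown curvature term $\frac12d^TQ_id$. Problem (6) is convex, its feasible set is compact, and two evaluations suffice to set it up.

**Procedure S**

Step 0. Take $x_0\in Z$ with $G(x_0)\le2e$. Set $K=\lceil\Theta^{1/3}\rceil$, $\beta=2K^2/\Theta$, $\xi=\eta/(100K^4)$, $v_0=x_0$ and $k=0$.

Step 1. If $F(x_k)\le1$, return $x_k$. Otherwise set $y=y_k=x_k+(v_k-x_k)/K$ and $\Delta=\sqrt\eta$.

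Step 2. If $Z(y,\Delta)$ is empty, go to Step 4. Otherwise solve $SP(y)$, and set $x=y+d$ and $\alpha=\eta/(4\eta+W)$. Then repeat the following $\lceil\alpha^{-1}\log(W/\xi)\rceil$ times: solve $SP(x)$ and replace $x$ by $x+\alpha d$.

Step 3. If $\|x-y\|_B\le\Delta/2$, set $x_{k+1}=x$ and $v_{k+1}=v_k+K(x_{k+1}-y_k)$, increase $k$ by one, and go to Step 1.

Step 4. Double $\Delta$ and go to Step 2.

If we only know $G(x_0)\le2^Je$ with $J\ge1$, we apply Procedure S in turn to $2^{1-J}G,\ 2^{2-J}G,\dots,G$. Each run starts from the previous output, and the $\hat Q_i$ are scaled with $G$, so (4) remains true. If a run exceeds the evaluation bound of Lemma 4 below, we stop and report failure. We call this whole process the *test* of $(G,Z)$.

We now turn to (1). Put $N=m+1$, $\delta=\varepsilon/3$, and
$$\psi_i=\tfrac12(c_i+\delta f)\quad(i\in I),\qquad\psi_N=\tfrac12\delta f,\qquad\Phi=\max_i\psi_i=\tfrac12(\phi+\delta f).$$
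Then $|\psi_i|\le1$ on $X$. Let $\Phi^*=\min_X\Phi$. We use the parameters
$$\gamma=\frac1{2+\log N},\qquad p=1-\gamma,\qquad\tau=\frac\gamma{800},\qquad T_0=\frac{24}\tau,\qquad R=30T_0^2 .$$

The algorithm keeps a point $\bar x\in X$ and a level $t>\Phi(\bar x)$. They define the level set $\Omega=\{x\in X:\Phi(x)\le t\}$ and the slack ratios
$$r_i(x)=\frac{t-\psi_i(x)}{t-\psi_i(\bar x)},\qquad i=1,\dots,N.$$
These are concave quadratics, they are nonnegative on $\Omega$, and $r(\bar x)=e$. We measure how far $\bar x$ is from being central by

$$\Psi=\max_{x\in\Omega}\mu(r(x)),\qquad\text{where}\quad\mu(w)=\frac1N\sum_{i=1}^Nw_i^p.\tag{7}$$

The algorithm maintains an upper bound on $\Psi$ but never computes $\Psi$ itself.

For a closed convex set $Y\subset R^N_+$, the *search* of $Y$ is the following operation. Evaluate $\bar Q=-\frac1N\sum_i\nabla^2r_i$ and put

$$\begin{aligned}Z&=\{(x,w)\in X\times Y:\ (x-\bar x)^T\bar Q(x-\bar x)\le8R,\ \ w\le NRe\},\\ G_i(x,w)&=(w_i-r_i(x))/\tau,\qquad i=1,\dots,N.\end{aligned}\tag{8}$$

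If $Z$ is empty, the search fails. Otherwise apply Lemma 1 to the Hessians $Q_i$ of $G$ with $S=\lceil N^{2/7}\rceil$. Set
$$B=\omega\sum_iQ_i+\kappa\,\mathrm{Id},\qquad\Theta=1+32R\omega N/\tau,$$
where $\kappa>0$ satisfies $\kappa\operatorname{diam}(Z)^2\le1$. Run the test of $(G,Z)$ from a point $(\bar x,w_0)\in Z$, with $J=\lceil\log_2(NR/\tau)\rceil$. If the test fails, so does the search. If it returns $(x,w)$, the search returns $x'=(x+\tau\bar x)/(1+\tau)$.

**Algorithm A**

Step 0. Set $\bar x=0$, $t=2$ and $\Gamma=3$.

Step 1. If $\Gamma\le\delta^2/2$, return $\bar x$.

Step 2. Search $Y=\{w\}$, where $w_i=\Gamma/(2(t-\psi_i(\bar x)))$. If a point $x'$ is returned, replace $\bar x$ by $(\bar x+x')/2$ and $t$ by $t-\Gamma/8$. In either case, replace $\Gamma$ by $7\Gamma/8$ and set $T=2T_0$.

Step 3. If $T\le T_0$, go to Step 1.

Step 4. Search $Y=\{w\ge0:\mu(w)\ge(1-2\tau)T\}$. If a point $x'$ is returned, replace $\bar x$ by $(1-\tau)\bar x+\tau x'$. In either case, replace $T$ by $(1-\tau)T$ and go to Step 3.

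## 4. Global convergence

Lemmas 3 and 4 concern any system satisfying (4). The remaining results assume A1 and A2.

**Lemma 3.** Let $Z(y,\Delta)\ne\emptyset$ and $\|x-y\|_B\le\Delta$, and let $P^*$ be the minimum of $P$ on $Z(y,\Delta)$. Then $SP(x)$ has a solution $(d,D,q)$. With $\alpha=\eta/(4\eta+W)$, every solution satisfies

$$P(x+d)\le P^*+W,\qquad P(x+\alpha d)-P^*\le(1-\alpha)(P(x)-P^*).\tag{9}$$

*Proof.* If $x+d\in Z(y,\Delta)$, then $\|d\|_B^2\le W$. By (4), the choice $D=dd^T$, $q_i=\frac12d^TQ_id$ is then feasible in (6), and its value is $P(x+d)$. Hence (6) has a solution, and its optimal value is at most $P^*$.

For a solution, put $h_i=\frac12\langle Q_i,D\rangle-q_i$. The constraints of (6), together with (4) and $\langle Q_i,D\rangle\ge0$, give
$$|h_i|\le W,\qquad\pi^Th=0,\qquad h^-\le q .$$
Let $u=G(x)+G'(x)d+q$. Since $\frac12d^TQ_id\le q_i+h_i$, for every $a\in[0,1]$ we have

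$$\begin{aligned}G(x+ad)&\le(1-a)G(x)+au-a(1-a)q+a^2h\\ &\le(1-a)G(x)+au+a^2h^+-ah^-.\end{aligned}\tag{10}$$

Taking $a=1$ gives $F(x+d)\le\sigma(u)+W$, which proves the first claim.

Now take $a=\alpha$ and put
$$\zeta=\frac{\alpha^2h^+-\alpha h^-}{(1-\alpha)\eta}.$$
Then $|\zeta_i|\le W/(3\eta+W)\le1$. Since $\pi^Th^+=\pi^Th^-$, we also have $\pi^T\zeta^+=\alpha\pi^T\zeta^-\le\frac14\pi^T\zeta^-$. The inequality $\exp(s)\le1+2s^+-\frac12s^-$ holds for $|s|\le1$, so $\sum_i\pi_i\exp(\zeta_i)\le1$. Therefore
$$\sigma(G(x)+\eta\zeta)=F(x)+\eta\log\sum_i\pi_i\exp(\zeta_i)\le F(x).$$
The last expression in (10) equals $(1-\alpha)(G(x)+\eta\zeta)+\alpha u$. Convexity and monotonicity of $\sigma$ give
$$F(x+\alpha d)\le(1-\alpha)F(x)+\alpha\sigma(u).$$
Adding the convex quadratic term of $P$ proves the second claim. □

**Lemma 4.** Suppose that $G(x^*)\le0$ for some $x^*\in Z$. Then Procedure S returns a point $x\in Z$ with $G(x)\le e$ after $O(\Theta^{1/3}\log^2(N\Theta))$ evaluations.

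*Proof.* We first consider a single iteration $k$. Let $\hat x$ be the minimizer of $P$ on $Z$, and let $\hat x_\Delta$ be its minimizer on $Z(y,\Delta)$. By (9), Step 2 produces $x\in Z(y,\Delta)$ with $P(x)\le P(\hat x_\Delta)+\xi$. Since $P$ is $\beta$-strongly convex in $\|\cdot\|_B$ and $\beta\ge2/K$,

$$\|x-\hat x_\Delta\|_B\le\sqrt{2\xi/\beta}\le\sqrt\eta/4\le\Delta/4.\tag{11}$$

If Step 3 accepts $x$, then $\|\hat x_\Delta-y\|_B<\Delta$, so $\hat x_\Delta=\hat x$ by convexity. Conversely, if $\Delta\ge4\|\hat x-y\|_B$, then $\hat x_\Delta=\hat x$ and Step 3 accepts. The final radius is therefore at most $\max\{\sqrt\eta,\ 8\|\hat x-y\|_B\}$.

Write $\rho_k=\|x_{k+1}-y_k\|_B$. By (11), the final radius satisfies $\Delta^2=O(\eta+\rho_k^2)$. Since $\alpha^{-1}\le8\Delta^2/\eta$ and the radii double, iteration $k$ uses

$$O\Big(\Big(1+\frac{\rho_k^2}\eta\Big)\log\frac{\eta+\rho_k^2}\xi\Big)\tag{12}$$

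evaluations.

We next bound the number of iterations and the sum of the $\rho_k^2$. For $u\in Z$, strong convexity, (4) and (11) give
$$\begin{aligned}P(u)&\ge P(\hat x)+\tfrac\beta2\|u-\hat x\|_B^2\\ &\ge P(x_{k+1})+\tfrac\beta2\|u-x_{k+1}\|_B^2-\xi-\sqrt{2\beta\xi\Theta}.\end{aligned}$$
The two error terms add up to $\xi+2K\sqrt\xi\le1/(4K)$.

Take $u=x_k+(x^*-x_k)/K$. Then $u-y_k=(x^*-v_k)/K$ and $u-x_{k+1}=(x^*-v_{k+1})/K$. Step 1 gives $F(x_k)>1$ and (5) gives $F(x^*)\le1/4$, so $F(u)\le F(x_k)-3/(4K)$ by convexity. Since $\beta/(2K^2)=1/\Theta$, we obtain
$$F(x_{k+1})+\frac{\|x^*-v_{k+1}\|_B^2}\Theta+\frac1{2K}+\frac\beta2\rho_k^2\ \le\ F(x_k)+\frac{\|x^*-v_k\|_B^2}\Theta .$$
The right side is less than $4$ at $k=0$, and $F\ge0$. Summing over $k$ shows that there are at most $8K$ iterations and that $\sum_k\rho_k^2\le8/\beta\le4K$.

The sum of (12) is thus $O(K\eta^{-1}\log(K/\xi))=O(\Theta^{1/3}\log^2(N\Theta))$. On return, (5) gives $G(x_k)\le e$. □

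It follows that the test uses $O(J\Theta^{1/3}\log^2(N\Theta))$ evaluations. It returns a point of $Z$ with $G\le e$ or fails, and it can fail only if no point of $Z$ satisfies $G\le0$.

**Lemma 5.** Suppose that $\Psi\le2T_0$. Then a search uses $O(N^{2/7}\log^5N)$ evaluations of (1), and the following hold.

(i) If it fails, there is no $(x,w)\in X\times Y$ with $r(x)\ge w$.

(ii) If it returns $x'$, then $x'\in\Omega$ and $r(x')\ge(1-\tau)w$ for some $w\in Y$.

*Proof.* The matrix $\sum_iQ_i$ equals $N\bar Q/\tau$ in the $x$ variables and is zero elsewhere. So (4) follows from Lemma 1 and (8). Each evaluation of $G$ is obtained from one evaluation of (1). We have $\Theta=O(N^{6/7}\log^{7/2}N)$ and $J=O(\log N)$, which gives the count.

(i) Let $x\in\Omega$. Since $1/2\le p<1$ and $1/p-1\le2\gamma$,

$$\frac1N\sum_ir_i(x)\le\frac1N\Big(\sum_ir_i(x)^p\Big)^{1/p}\le N^{2\gamma}(2T_0)^2\le R.\tag{13}$$

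The midpoint of $x$ and $\bar x$ also lies in $\Omega$, and
$$r_i\Big(\frac{x+\bar x}2\Big)=\frac{r_i(x)+1}2-\frac18(x-\bar x)^T\nabla^2r_i\,(x-\bar x).$$
Averaging over $i$ and using (13) at the midpoint gives $(x-\bar x)^T\bar Q(x-\bar x)\le8R$.

Now suppose that $(x,w)\in X\times Y$ satisfies $r(x)\ge w$. Then $x\in\Omega$, because $w\ge0$. The two bounds just proved show that $(x,w)\in Z$. Since $G(x,w)\le0$, the search does not fail.

(ii) The test returns $(x,w)$ with $r(x)\ge w-\tau e$. Concavity and $r(\bar x)=e$ give $r(x')\ge w/(1+\tau)\ge(1-\tau)w\ge0$. □

**Lemma 6.** Suppose that $\Psi\le T$ and $T_0\le T\le2T_0$ before Step 4 of Algorithm A. Then the new value of $\Psi$ is at most $(1-\tau)T$.

*Proof.* If the search fails, Lemma 5(i) with $w=r(x)$ gives $\Psi<(1-2\tau)T$.

Otherwise, put $r'=r(x')$. By Lemma 5(ii), $\mu(r')\ge(1-\tau)(1-2\tau)T\ge(1-3\tau)T$. Fix $x\in\Omega$, and let $r$ and $\tilde r$ be its ratio vectors before and after the update. The slacks are concave, so the new center has positive slacks and

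$$\tilde r_i\le\frac{r_i}{1-\tau+\tau r_i'}.\tag{14}$$

We must show that $\mu(\tilde r)\le(1-\tau)T$.

Case 1. $\mu(r)\le(1-2\tau)T$. Then $\mu(\tilde r)\le\mu(r)/(1-\tau)\le(1-\tau)T$.

Case 2. $\mu(r)>(1-2\tau)T$. The midpoint of $x$ and $x'$ lies in $\Omega$, so concavity of the ratios gives $\mu((r+r')/2)\le T$. Hence

$$\frac1N\sum_i\Big[\Big(\frac{r_i+r_i'}2\Big)^p-\frac{r_i^p+(r_i')^p}2\Big]\le3\tau T.\tag{15}$$

Every term of this sum is nonnegative. On $(0,r_i]$ the second derivative of $s^p$ is at most $-p\gamma r_i^{p-2}$. So if $r_i>0$ and $r_i'\le r_i/2$, the $i$th term is at least
$$p\gamma r_i^{p-2}(r_i-r_i')^2/8\ge\gamma r_i^p/64.$$
By (15), the indices with $r_i'\le r_i/2$ contribute at most $192\tau T/\gamma\le T/4$ to $\mu(r)$. The indices with $r_i\le6/\tau$ contribute at most $6/\tau\le T/4$.

Every other index has $r_i'>3/\tau$. Its denominator in (14) is at least $4(1-\tau)$, so $\tilde r_i^p\le r_i^p/(2(1-\tau))$. It follows that
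$$\mu(\tilde r)\le\frac1{1-\tau}\Big(\frac{\mu(r)}2+\frac12\cdot\frac T2\Big)\le\frac{3T}{4(1-\tau)}\le(1-\tau)T.\qquad\square$$

**Theorem 1.** Under A1 and A2, Algorithm A returns an $\varepsilon$-solution after $O(m^{2/7}\log^6(2m)\log(2/\varepsilon))$ evaluations.

*Proof.* We claim that whenever Step 1 is reached,

$$\Phi(\bar x)<t\le\Phi^*+\Gamma,\qquad\Psi\le T_0.\tag{16}$$

Initially $|\Phi|\le1$ and $r\le3e$ on $X$, so (16) holds. Assume (16), and consider Step 2.

If the search fails, no $x\in X$ has $\Phi(x)\le t-\Gamma/2$. Thus $t<\Phi^*+\Gamma/2$, and $\Psi$ is unchanged.

If it returns $x'$, then $t-\psi_i(x')\ge(1-\tau)\Gamma/2\ge\Gamma/4$ for all $i$. By convexity,
$$\Big(t-\frac\Gamma8\Big)-\psi_i\Big(\frac{\bar x+x'}2\Big)\ge\frac12\big(t-\psi_i(\bar x)\big)>0 .$$
The level set shrinks, and each ratio at most doubles on it.

In both cases the first part of (16) holds with the new $\Gamma$, and $\Psi\le2T_0$. By Lemma 6, Step 4 preserves $\Phi(\bar x)<t$ and $\Psi\le T$. It is executed $O(1/\tau)=O(\log N)$ times before $T\le T_0$. This proves the claim.

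Step 2 is executed $O(\log(2/\varepsilon))$ times, so Lemma 5 gives the evaluation count. At termination, (16) yields
$$\phi(\bar x)+\delta f(\bar x)\le2\Phi^*+\delta^2\le z^*+\delta f^*+\delta^2 .$$
Since $\phi(\bar x)\ge z^*$, we get $f(\bar x)\le f^*+\delta$. Since $|f|\le1$ on $X$, we get $\phi(\bar x)\le z^*+2\delta+\delta^2\le z^*+\varepsilon$. □

For moderate accuracy the test can be used directly. As in the two subproblems of [1], we first find the least relaxation and then reduce the objective.

**Theorem 2.** Under A1 and A2, a deterministic method finds an $\varepsilon$-solution in $O(\varepsilon^{-1/3}\log^4(2m/\varepsilon))$ evaluations.

*Proof.* Let $\delta=\varepsilon/3$. For $t\in[-1,1]$ and $z\in[0,1]$, take $Z=X$ and $G=(f-t,\ C-ze)/\delta$.

For a unit vector $d$ we have $d^T\nabla^2c_i\,d=c_i(d)+c_i(-d)-2c_i(0)\le4$, and the same bound holds for $f$. So (4) holds with $\hat Q_i=0$, $B=(4/\delta)\,\mathrm{Id}$ and $\Theta=16/\delta$. Also $G(0)\le(2/\delta)e$.

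The test therefore costs $O(\varepsilon^{-1/3}\log^3(2m/\varepsilon))$ evaluations. It either returns $x\in X$ with $f(x)\le t+\delta$ and $\phi(x)\le z+\delta$, or shows that no $x\in X$ has $f(x)\le t$ and $\phi(x)\le z$.

First fix $t=1$ and bisect on $z\in[0,1]$. The test succeeds at $z=1$, and failure at $z$ implies $z<z^*$. We keep an interval whose lower end is at most $z^*$ and at whose upper end the test has succeeded. When its length is at most $\delta$, we have a point $\hat x\in X$ with $\phi(\hat x)\le z^*+2\delta$.

Next fix $z=\phi(\hat x)\ge z^*$ and bisect on $t\in[-1,1]$ in the same way. The test succeeds at $t=1$, and failure at $t$ implies $t<f^*$. We end with $x\in X$ such that $f(x)\le f^*+2\delta$ and $\phi(x)\le z^*+3\delta$. In all, $O(\log(2/\varepsilon))$ tests are used. □

## 5. Worst-case test problems

We now construct, for any deterministic method, a feasible problem and an infeasible problem that it cannot tell apart.

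**Theorem 3.** Let $K\ge1$ be an integer, $m\ge(8K)^{7/2}$ and $n=2K(m+1)^m$. For every deterministic method there are two problems, satisfying A1 and A2 with $f(x)=\frac12\|x\|^2$, that give the same answers to its first $K$ evaluations and have the following properties.

(i) In the first problem, some $x^*\in X$ has $c_i(x^*)\le-1/(128K^3)$ for all $i\in I$.

(ii) In the second problem, $\phi(x)\ge1/(64K^3)$ for all $x\in R^n$.

If $m\ge(8K)^4$, the same holds with $n=2K$.

*Proof.* Split $R^n$ into orthogonal blocks $E_b$ of dimension $2K$, one for each vector $b\in\{0,\frac1m,\frac2m,\dots,1\}^m$. Let $B_i$ be the matrix that acts on $E_b$ as multiplication by $b_i$. These matrices do not depend on the method.

We shall choose orthonormal vectors $u_1,\dots,u_K\in R^n$ and vectors $q^1,\dots,q^{K+1}\in R^m$. They define the links
$$\ell_1(x)=K^{-1/2}-u_1^Tx,\qquad\ell_j(x)=(u_{j-1}-u_j)^Tx\quad(2\le j\le K),\qquad\ell_{K+1}(x)=u_K^Tx,$$
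and the constraints

$$c_i(x)=\frac18\Big[x^TB_ix+\sum_{j=1}^{L}q_i^j\,\ell_j(x)^2-\frac1{8K^3}\Big].\tag{17}$$

The first problem has $L=K$ and the second has $L=K+1$.

*Choice of the vectors.* We may assume that the method makes at least $K$ evaluations, adding arbitrary ones if necessary. Since $f$ is fixed, we omit $\lambda_0$ and denote the $k$th request by $(x^k,\lambda^k)\in R^n\times R^m$.

Let $q^1=(1,0,\dots,0)^T$. When the $k$th request arrives, $1\le k\le K$, make the following choices.

(a) Let $U=\{i\in I:\sum_{j\le k}(q_i^j)^-\le4K^{3/2}/m\}$. By induction, each vector chosen so far has $\sum_i(q_i^j)^-\le2\sqrt K$, so $|U|\ge m/2\ge4K$. By Lemma 2, choose $q^{k+1}$ supported in $U$ and orthogonal to $\lambda^1,\dots,\lambda^k$. One of its entries is one. The absolute values of the others are at most $16K/m$ and sum to at most $2\sqrt K$.

(b) Round each entry of $2(q^k)^-+2(q^{k+1})^-$ up to a multiple of $1/m$, and call the result $b^k$. Its entries are at most $64K/m\le1$.

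(c) Choose a unit vector $u_k\in E_{b^k}$ orthogonal to $x^1,\dots,x^k$ and to $u_1,\dots,u_{k-1}$. This imposes at most $2K-1$ linear conditions, so it is possible.

Answer the request using (17) with $L=k$, which involves only vectors already chosen.

For $j>k$, the choices made at this and later requests ensure that $\ell_j(x^k)=0$ and $(\lambda^k)^Tq^j=0$. So the $j$th term of (17) contributes nothing to the values, the gradients or the Hessian combination in the $k$th answer. All $K$ answers are therefore correct for both problems.

*Verification of A1 and A2.* The $u_k$ are orthonormal eigenvectors of $B_i\succeq0$, with eigenvalues $b_i^k$. By (b) and the inequality $(s-s')^2\le2s^2+2s'^2$,

$$x^TB_ix\ge\sum_{k=1}^Kb_i^k(u_k^Tx)^2\ge\sum_{j=2}^{K+1}(q_i^j)^-\ell_j(x)^2.\tag{18}$$

Since $q^1\ge0$, in both problems we can write

$$8c_i(x)=x^TM_ix+\sum_{j=1}^L(q_i^j)^+\ell_j(x)^2-\frac1{8K^3},\qquad M_i\succeq0.\tag{19}$$

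Thus $c_i$ is convex and $c_i\ge-1$. For $x\in X$ we have $x^TB_ix\le1$ and $\sum_j\ell_j(x)^2\le2/K+4\|x\|^2\le6$. Since $q_i^j\le1$, (17) gives $c_i(x)\le1$.

*Property (i).* By (a), $\sum_j(q_i^j)^-\le4K^{3/2}/m+16K/m\le20K^{3/2}/m$ for every $i$. By (b),
$$\sum_{k=1}^Kb_i^k\le\frac{80K^{3/2}}m+\frac Km\le\frac{81K^{3/2}}m .$$
The unit vector $x^*=K^{-1/2}\sum_ku_k$ satisfies $\ell_1(x^*)=\dots=\ell_K(x^*)=0$. Since $8^{7/2}>16\cdot81$,

$$(x^*)^TB_ix^*=\frac1K\sum_kb_i^k\le\frac{81\sqrt K}m\le\frac1{16K^3}.\tag{20}$$

Substitution in (17) with $L=K$ proves (i).

*Property (ii).* For every $x$ we have $\sum_{j=1}^{K+1}\ell_j(x)=K^{-1/2}$. So some $j$ satisfies $\ell_j(x)^2\ge1/(K(K+1)^2)\ge1/(4K^3)$. Choose $i$ with $q_i^j=1$. Then (19) with $L=K+1$ gives $c_i(x)\ge1/(64K^3)$.

*Small dimension.* If $m\ge(8K)^4$, take $n=2K$ and $B_i=(64K/m)\,\mathrm{Id}$. Put $b^k=(64K/m)e$ in (b), and choose $u_k$ in the whole space in (c). Inequality (18) still holds, and (20) is replaced by $64K/m\le1/(16K^3)$. The rest of the proof is unchanged. □

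**Theorem 4.** The bounds (3) hold for all $m\ge1$ and $0<\varepsilon\le1$.

*Proof.* The upper bounds are Theorems 1 and 2.

Let $K=\lfloor\frac18\min\{m^{2/7},\varepsilon^{-1/3}\}\rfloor$. We may assume $K\ge1$. Suppose that a method always returns an $\varepsilon$-solution within $K-1$ evaluations. Let it make one more evaluation, at its output $x$, and apply Theorem 3.

The two problems give the same value of $C(x)$. So in the first problem $\phi(x)\ge1/(64K^3)>\varepsilon$, although $z^*=0$. This is a contradiction. □

**Remark.** Theorem 3 applies to any deterministic implementation of the method of [1], with quasi-Newton or exact Lagrangian Hessians, when each trial point counts as an evaluation. In the first problem, subproblem (2) is consistent at every point $x$, because $d=x^*-x$ satisfies its constraints. The delay is caused by missing information about curvature, so no change of relaxation, filter or penalty function can remove it.

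**Remark.** The lower bound holds for every larger class of smooth problems, whereas the upper bounds are proved only for convex quadratic data. The lower bound of order $m^{2/7}$ uses a dimension exponential in $m$. In dimension $O(m^{1/4})$ we obtain the order $m^{1/4}$. We have not determined the complexity in intermediate dimensions or for randomized methods, and we make no claim about running time.
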